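# Distributed Learning with Massart Noise and Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to learn from a random sample that an adversary has split among several parties. Without noise, it is polylogarithmic in the inverse accuracy $1/\epsilon$. With agnostic noise, it is polynomial in $1/\epsilon$. We address the models in between. For every finite concept class, we give a protocol with communication polylogarithmic in $1/\epsilon$ that achieves error $\eta+\epsilon$ under Massart noise bounded by $\eta$, and error $\mathrm{OPT}+\epsilon$ under random classification noise. More generally, error $\mathrm{OPT}+\epsilon$ costs a polynomial in $(\eta-\mathrm{OPT})/\epsilon$, and we prove that a polynomial dependence on this ratio is necessary. For two parties, a sample of polynomial size suffices.

## 1 Introduction

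### 1.1 Background and Motivation

When training data is stored at several sites, moving it can be the main cost of learning. We use the standard model in which the data is random, its allocation is arbitrary, and only communication is charged [BBFM12, DPSV12, KLMY19].

Throughout, $X=\{0,1\}^n$, $\mathcal C$ is a class of functions $X\to\{\pm1\}$, and $d=\max\{1,\ln|\mathcal C|\}$. By Sauer's lemma, $\ln|\mathcal C|=O(n\cdot\mathrm{VC}(\mathcal C))$.

**Definition 1.1 (Distributed Learning).** A sample $S$ of $m$ examples is drawn i.i.d. from an unknown distribution $D$ on $X\times\{\pm1\}$. An adversary sees $S$ and divides it among $k$ parties. The parties then use public random coins and broadcast messages to agree on a hypothesis $H$. We write $\mathrm{err}(H)=\Pr_D[H(x)\ne y]$ and $\mathrm{OPT}=\min_{f\in\mathcal C}\mathrm{err}(f)$.

For $f\in\mathcal C$, let $\eta_f(x)=\Pr[y\neq f(x)\mid x]$. The distribution has *Massart noise* with bound $\eta<1/2$ if some $f\in\mathcal C$ has $\eta_f(x)\le\eta$ everywhere [MN06]. It has *random classification noise* (RCN) if $\eta_f(x)=\eta$ everywhere.

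**Distributed Learning with Noisy Data.** For noiseless data, boosting gives communication $k\cdot\mathrm{poly}(d,n,\log(1/\epsilon))$ [BBFM12, DPSV12]. For agnostic data, error $\mathrm{OPT}+\epsilon$ requires $\tilde\Omega(1/\epsilon)$ communication, already for two parties [KLMY19]. The low-communication agnostic protocols of [BBFM12, CBC16] give error $O(\mathrm{OPT})+\epsilon$, which is vacuous at moderate noise rates.

Benign noise does not obviously help, because the allocation may depend on the labels. One site may hold all the cases and another all the controls. Then neither site sees a noisy version of the target. For general classes, we know of no earlier bound that is subpolynomial in $1/\epsilon$, even for two parties and RCN of rate $1/4$. This leaves the following question:

> *Does the exponential saving in communication survive random and Massart noise?*

### 1.2 Our Results

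The answer is yes. Our guarantee holds for every distribution and depends on how far the noise is from uniform, measured by
$$\Delta(f,\eta)=\mathbb E_x\,|\eta_f(x)-\eta|.$$

**Theorem 1.2 (Main Result).** Let $\alpha,\beta,\epsilon\in(0,1]$. For every class $\mathcal C$ there is a $k$-party protocol that communicates
$$\tilde O(k)\cdot\mathrm{poly}\big(d,\,n,\,1/\alpha,\,1/\beta,\,\log(1/\epsilon)\big)$$
bits and has the following guarantee. For every $D$ and every adversary, with probability at least $9/10$,
$$\mathrm{err}(H)\le\min_{f\in\mathcal C,\ 0\le\eta\le(1-\beta)/2}\big\{\mathrm{err}(f)+\alpha\,\Delta(f,\eta)\big\}+\epsilon .$$
It suffices to take

1. $m=O(2^n/(\alpha\beta\epsilon)^2)$, for any $k$;
2. $m=\mathrm{poly}(d,n,1/\alpha,1/\beta,1/\epsilon)$, for $k=2$.

Under Massart noise, the target satisfies $\Delta(f,\eta)=\eta-\mathrm{OPT}$. Taking $\beta=1-2\eta$ gives the following.

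**Corollary 1.3.** Under Massart noise, the protocol achieves error $\mathrm{OPT}+\alpha(\eta-\mathrm{OPT})+\epsilon$. In particular, $\tilde O(k)\cdot\mathrm{poly}(d,n,1/(1-2\eta),\log(1/\epsilon))$ bits suffice for error $\eta+\epsilon$ under Massart noise, and for error $\mathrm{OPT}+\epsilon$ under RCN.

If $\eta-\mathrm{OPT}\le\Delta$ and $\epsilon\le\Delta$, the choice $\alpha=\epsilon/\Delta$ gives error $\mathrm{OPT}+2\epsilon$ at a cost polynomial in $\Delta/\epsilon$. Such a dependence cannot be avoided.

**Theorem 1.4 (Lower Bound on Communication).** Let $0<\Delta\le\eta\le1/3$, and let $\Delta/\epsilon$ exceed a sufficiently large constant. There is a class of VC dimension $1$ on $O(\Delta/\epsilon)$ points with the following property. Suppose a two-party protocol achieves error $\mathrm{OPT}+\epsilon$ with probability $2/3$ on every Massart distribution with bound $\eta$ and $\eta-\mathrm{OPT}\le\Delta$. Then it communicates $\Omega(\Delta/\epsilon)$ bits, whatever its sample size.

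Thus, for noise rates bounded away from $1/2$, the cost is governed by the non-uniformity of the noise rather than by its amount.

Our results have two limitations. We do not bound local computation, which is exponential in our protocol. For $k\ge3$, we also leave open whether the same communication is possible with a sample polynomial in $n$.

### 1.3 Overview of Techniques

**Learning Protocol.** Our protocol resembles the Massart booster of Diakonikolas, Impagliazzo, Kane, Lei, Sorrell and Tzamos [DIK+21]. That booster trains only on points where its vote $h$ is undecided, and withholds the rest. It audits the withheld set by comparing the error there with $\eta$. If the error is too large, it lowers its confidence on the whole set.

We observe that a failed audit also makes the mistakes easy to find. Let $\mu$ be the marginal of $D$ on $X$. On the withheld set, consider the residual
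$$v(x)=\mu(x)\big(\Pr[y\ne h(x)\mid x]-\eta\big).$$
Under Massart noise, $v\ge0$ on the set $M$ where $h$ differs from the target, and $v\le0$ elsewhere. A failed audit means $\sum_xv(x)>0$, and hence $\|v\|_1\le2v(M)$. So the mistakes carry half of the residual, however rare they are under $\mu$.

The residual is a sum of vectors held by the parties, so they can sample from $|v|$ using a sketch. They then lower their confidence at the sampled point. Each such step makes progress that does not shrink with $\mu(M)$.

**Polynomial Sample Size.** When $m\ll2^n$, each point may appear only once, and nothing cancels in the empirical residual. We therefore have each of the two parties replace its vector by a canonical *model* on all of $X$. We show that the cancellation present in the population reappears between the two models, in Hellinger distance. The parties sample from the difference of the models. The resulting point may belong to neither sample, but it lies in $M$ with noticeable probability.

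### 1.4 Comparison with Prior Work

Filmus, Mehalel and Moran [FMM22] give a distributed booster for worst-case noise. Its communication grows linearly with the number of noisy examples, and they show that this is necessary. Blum, Heinecke and Reyzin [BHR21] study RCN when each party has its own noisy oracle, so that the allocation does not depend on the noise. One could also distribute the booster of [DIK+21] directly. For constant $\eta$, its weak learner must tolerate noise rate $1/2-O(\epsilon)$, so its round bound is polynomial in $1/\epsilon$.

Several of our tools are borrowed.

- The vote is Weighted Majority [LW94], with an unbalanced threshold as in [HLL00].
- Sampling from a sketched vector is $\ell_p$ sampling [MW10].
- Our models are a form of $\ell_1$-regularized maximum entropy [DPS07], with the two-sided exponential potential of [KW97]. They are related to the simulators of [TTV09].
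- Obtaining stability from convex regularization is standard [BE02].
- Making two samples yield one canonical object is the idea of reproducibility, which appears in the lower bound of [DIK+21] and is developed in [ILPS22].

Reproducibility concerns two samples from the same population. Here the populations differ by as much as the signal we want to find, so we need a quantitative bound on the distance between the two outputs.

### 1.5 Organization

Section 2 gives notation and a sampling primitive. Section 3 presents the protocol and proves part 1 of Theorem 1.2. Section 4 proves part 2. Section 5 proves Theorem 1.4.

## 2 Preliminaries

We identify signed measures on $X$ with vectors. We write $\nu(A)=\sum_{x\in A}\nu(x)$, $|\nu|(A)=\sum_{x\in A}|\nu(x)|$ and $\langle\nu,g\rangle=\sum_x\nu(x)g(x)$. The empirical distribution of $S$ is $\hat D$, and its marginal is $\hat\mu$.

By announcing counts, the parties can compute the empirical probability of a commonly known event with $O(k\log m)$ bits. With $O(n)$ further bits, they can broadcast a uniformly random example of $S$ from that event.

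The next fact follows from turnstile streaming algorithms, by passing the memory state from party to party.

**Fact 2.1 (Norm estimation [AMS99, Ind06]).** Let $p\in\{1,2\}$ and $\xi\in(0,1)$. Suppose that $k$ parties hold vectors in $\{-B,\dots,B\}^N$ with sum $z$. Using $k\cdot\mathrm{poly}(1/\xi,\log(kNB))$ bits, they can estimate $\|z\|_p^p$ within a factor $1\pm\xi$, with probability at least $1-\xi$.

**Lemma 2.2 ($\ell_p$ sampling).** In the same setting, with $k\cdot\mathrm{polylog}(kNB)$ bits the parties can output a random index. If $z\ne0$, each index $i$ has probability at least $\frac14|z_i|^p/\|z\|_p^p$.

*Proof.* Place the indices at the leaves of a binary tree of depth $r=\lceil\log_2N\rceil$, and set $\xi=1/(4r)$. Start at the root. Estimate the $|z|^p$-mass below each child, and move to a child with probability proportional to its estimate. If both estimates vanish, move arbitrarily.

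Each move has probability at least $(1-2\xi)\frac{1-\xi}{1+\xi}\ge(1-2\xi)^2$ times the true ratio of masses. The ratios telescope, and $(1-\frac1{2r})^{2r}\ge\frac14$. ∎

## 3 Learning Protocol

### 3.1 Definitions

Set
$$\theta=\frac{\alpha\beta}{34},\qquad\lambda=\frac{\theta\epsilon}{10},\qquad L=2\ln\frac{2^{n+2}}{\lambda},\qquad\rho=\frac{\theta^2}{2304L^2},$$
$$\tau=\frac\rho3,\qquad\kappa=\frac{\beta\tau}2,\qquad T=\Big\lceil\frac{40d}{\kappa^2}\Big\rceil .$$
Note that $1/\rho$, $1/\kappa$ and $T$ are only polylogarithmic in $1/\epsilon$.

The parties maintain common positive weights $q$ on $\mathcal C$. The weights determine the following objects.

- The *vote* $h$ is the weighted majority, with ties broken in favor of $+1$.
- The *active set* $U$ contains the points where at least a $\tau$ fraction of the weight disagrees with $h$.
- The *withheld set* is $W=X\setminus U$.
- For $f\in\mathcal C$, the *mistake set* is $M_f=\{x\in W:h(x)\ne f(x)\}$.

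The protocol does not know $\eta$, so it centers the residual at the observed error. Let $c$ be the smaller of $1/2$ and the empirical error rate of $h$ on $W$. Take $c=0$ if $\hat\mu(W)=0$. The *residual* and its empirical version are
$$v(x)=\mathbf 1_W(x)\big(D(x,-h(x))-c\,\mu(x)\big),\qquad\hat v(x)=\mathbf 1_W(x)\big(\hat D(x,-h(x))-c\,\hat\mu(x)\big).$$
Each example contributes at most $1/m$ in absolute value to one coordinate of $\hat v$. Once $c$ is announced, each party knows the contribution of its own examples.

### 3.2 Description of the Protocol

The protocol uses a subroutine $\mathtt{Locate}$, which returns a point of $X$ and is specified below.

> **Protocol $\mathtt{Learn}$.**
> For each $\sigma\in\{\epsilon/2,\epsilon,2\epsilon,\dots\}$ with $\sigma\le2$, set $q\equiv1$ and run $T$ rounds as follows.
>
> - **Training round** (if $\hat\mu(U)>3\sigma/\kappa$). Broadcast a random example $(x,y)$ of $S$ with $x\in U$. Multiply $q(f')$ by $e^{-\kappa}$ for every $f'$ with $f'(x)\ne y$.
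> - **Audit round** (otherwise).
>   1. Broadcast $O(d/(\alpha\kappa)^2)$ independent random examples of $S$ from $U$, if there are any. Let $f_U\in\mathcal C$ minimize the error on them. Record the *candidate* that equals $f_U$ on $U$ and $h$ on $W$.
>   2. Let $x\leftarrow\mathtt{Locate}$. If $x\in W$, double $q(f')$ for every $f'$ with $f'(x)\ne h(x)$.
>
> Output the candidate of least empirical error, or any hypothesis if there is no candidate.

Call $q$ *reachable* if it results from $q\equiv1$ by at most $T$ updates of these two kinds. There are at most $2^{(n+2)T}$ reachable weightings.

**Definition 3.1 (Representative sample).** The sample is *representative* if the following hold for every reachable $q$, every $f\in\mathcal C$, and every allocation.

- **(R1)** Each of the events $\{x\in U\}$, $\{x\in M_f\}$, $\{x\in U,\,f(x)\ne y\}$ and $\{x\in W,\,h(x)\ne y\}$ has empirical probability within $\lambda$ of its true probability.
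- **(R2)** $\mathtt{Locate}$ returns a point of $M_f$ with probability at least $\rho$ whenever some $\Gamma\in[\epsilon,5]$ satisfies
$$\mu(M_f)\le\Gamma,\qquad\|v\|_1\le2\Gamma,\qquad v(M_f)\ge\theta\Gamma. \tag{1}$$

**Lemma 3.2 (Locating mistakes from a large sample).** Let $\mathtt{Locate}$ apply Lemma 2.2 with $p=1$ to $\hat v$, scaled to have integer contributions. Then a sample of size $O(2^n/\lambda^2)$ is representative with probability at least $0.99$.

*Proof.* We have $\mathbb E\|\hat D-D\|_1\le\sqrt{2^{n+1}/m}$, so $\|\hat D-D\|_1\le\lambda$ with probability at least $0.99$. This gives (R1), and also $\|\hat v-v\|_1\le\lambda$. Under (1) we have $\lambda\le\theta\Gamma/10$. The output therefore lies in $M_f$ with probability at least
$$\frac14\cdot\frac{\theta\Gamma-\lambda}{2\Gamma+\lambda}\ge\frac\theta{10}\ge\rho.\qquad∎$$

### 3.3 Convergence

Fix a representative sample and its allocation. Fix $f$ and $\eta$ attaining the minimum in Theorem 1.2, and write $\Delta=\Delta(f,\eta)$ and $M=M_f$. We analyze a run whose parameter satisfies
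$$\max\{\Delta,\epsilon/2\}\le\sigma\le2\max\{\Delta,\epsilon/2\}.$$
In particular, $3\lambda\le\sigma$. Since $1-2\eta\ge\beta$, every $x$ satisfies
$$1-2\eta_f(x)\ge\beta-2|\eta_f(x)-\eta|. \tag{2}$$

Our potential is
$$\Phi=\ln\frac{\sum_{f'}q(f')}{q(f)} .$$
It is nonnegative and starts at $\ln|\mathcal C|\le d$.

**Lemma 3.3 (Potential drop in training rounds).** A training round decreases $\Phi$ by at least $\kappa^2/2$ in expectation.

*Proof.* Let $\ell_q(x,y)$ be the fraction of the weight that misclassifies $(x,y)$, and let $\ell_f(x,y)=\mathbf 1[f(x)\neq y]$. The change in $\Phi$ is
$$\ln\big(1-(1-e^{-\kappa})\ell_q\big)+\kappa\ell_f\le-\kappa(\ell_q-\ell_f)+\kappa^2/2 .$$

Let $p(x)$ be the fraction of the weight that disagrees with $f(x)$. On $U$, both labels receive at least a $\tau$ fraction of the weight, so $p(x)\in[\tau,1]$. By (2),
$$\mathbb E_D[\mathbf 1_U(\ell_q-\ell_f)]=\mathbb E_\mu[\mathbf 1_U\,p\,(1-2\eta_f)]\ge\beta\tau\mu(U)-2\Delta .$$

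The function $\ell_q$ is an average of losses of concepts. Hence (R1) gives
$$\mathbb E_{\hat D}[\mathbf 1_U(\ell_q-\ell_f)]\ge2\kappa\hat\mu(U)-2\Delta-3\lambda\ge2\kappa\hat\mu(U)-3\sigma\ge\kappa\hat\mu(U).$$
So $\ell_q-\ell_f$ has mean at least $\kappa$ on the broadcast example, and the claim follows. ∎

The excess error of the vote on the withheld set is
$$E=\Pr_D[x\in W,\,h(x)\ne y]-\Pr_D[x\in W,\,f(x)\ne y]=\sum_{x\in M}\mu(x)\big(1-2\eta_f(x)\big).$$
Call an audit round *successful* if $E<\alpha\sigma/4$. This depends only on the weights at the start of the round.

**Lemma 3.4 (Potential drop in audit rounds).** An unsuccessful audit round decreases $\Phi$ by at least $\kappa^2/2$ in expectation.

*Proof.* We verify (1) with $\Gamma=\mu(M)+2\sigma\in[\epsilon,5]$. The first condition is immediate.

For the second, let $v^\eta$ be the residual with $\eta$ in place of $c$. On $W\setminus M$ it equals $\mu(x)(\eta_f(x)-\eta)$. On $M$ its absolute value is at most $\mu(x)$. Therefore $\|v^\eta\|_1\le\mu(M)+\sigma$.

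Truncating at $1/2$ can only move the observed error rate closer to $\eta$. So (R1) gives
$$|c-\eta|\,\mu(W)\le\Big|\Pr_{\hat D}[x\in W,\,h(x)\ne y]-\eta\hat\mu(W)\Big|+\lambda\le\|v^\eta\|_1+3\lambda .$$
It follows that $\|v\|_1\le2\|v^\eta\|_1+3\lambda\le2\Gamma$.

For the third condition, $c\le1/2$ gives
$$v(M)=\sum_{x\in M}\mu(x)\big(1-\eta_f(x)-c\big)\ge E/2 .$$
By (2), $\beta\mu(M)\le E+2\sigma$. Since $\sigma\le4E/\alpha$, we get $\beta\Gamma\le E+4\sigma\le17E/\alpha$. Hence $v(M)\ge\theta\Gamma$.

By (R2), the weight of $f$ doubles with probability at least $\rho$. An update happens only at a withheld point, so the total weight grows by a factor of at most $1+\tau$. The expected drop is at least $\rho\ln2-\tau\ge\tau\ge\kappa^2/2$. ∎

**Lemma 3.5 (Reaching a successful round).** With probability at least $0.95$, the run contains a successful round.

*Proof.* Stop the process just before the first successful round. Let $\pi$ be the probability that there is none. Each of the $T$ rounds of the stopped process is executed with probability at least $\pi$. By Lemmas 3.3 and 3.4, the total expected drop is at least $T\pi\kappa^2/2$. It is also at most $d$, so $\pi\le1/20$. ∎

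### 3.4 Error and Communication Bounds

**Lemma 3.6 (Label error).** On a representative sample, with probability at least $0.93$, the output satisfies $\mathrm{err}(H)\le\mathrm{err}(f)+\alpha\Delta+\epsilon$.

*Proof.* Consider the first successful round. By Hoeffding's inequality and a union bound over $\mathcal C$, with probability at least $0.98$ the empirical error rate of $f_U$ on $U$ exceeds that of $f$ by at most $\alpha\kappa/12$.

In an audit round, $\hat\mu(U)\le3\sigma/\kappa$. By (R1), the active set therefore contributes at most $\alpha\sigma/4+2\lambda$ to the candidate's excess error over $f$. The withheld set contributes $E<\alpha\sigma/4$.

By (R1) again, each candidate's empirical error is within $2\lambda$ of its true error. The final selection thus loses at most $4\lambda$, and
$$\mathrm{err}(H)\le\mathrm{err}(f)+\alpha\sigma/2+6\lambda\le\mathrm{err}(f)+\alpha\Delta+\epsilon.\qquad∎$$

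*Proof of Theorem 1.2, part 1.* Lemmas 3.2 and 3.6 give the sample size and the error bound. There are $O(T\log(2/\epsilon))$ rounds. Each broadcasts $O(d/(\alpha\kappa)^2)$ examples and $O(k)$ counts, and makes at most one call to Lemma 2.2. Weights and candidates are determined by the transcript, so they are never sent. Since $\log m=O(n+\log(1/\lambda))$, the communication is as claimed. ∎

## 4 Improved Sample Complexity for Two Parties

Section 3 used the large sample only in Lemma 3.2. We now give a two-party version of $\mathtt{Locate}$ for which a polynomial sample is representative.

### 4.1 Canonical Models

Fix the weights $q$. Let $\mathcal A$ consist of $X$, the sets $M_f$ for $f\in\mathcal C$, and the complements of these sets. A *cell* is an intersection of one or more members of $\mathcal A$. Its length $\mathrm{len}(B)$ is the least number of members needed.

Let $\mathcal G$ be the linear span of the indicators of cells, with the norm
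$$\|g\|_*=\min\Big\{\sum_B\big(\lambda+\lambda^2\,\mathrm{len}(B)\big)|c_B|\ :\ g=\sum_Bc_B\mathbf 1_B\Big\}.$$
The small charge for length makes it cheap to erase $g$ on a member of $\mathcal A$. We use this in part (c) of Lemma 4.2.

**Definition 4.1 (Canonical model).** Let $u=\lambda2^{-n}$. For a signed measure $\nu$ with $\|\nu\|_1\le1$, its *score* $g$ is the maximizer over $\mathcal G$ of
$$\Psi(g)=\langle\nu,g\rangle-u\sum_{x\in X}\big(\cosh g(x)-1\big)-\|g\|_* .$$
Its *model* is the signed measure $\omega(x)=u\sinh g(x)$.

The maximizer exists and is unique, because $\Psi$ is strictly concave and tends to $-\infty$ as $g$ grows.

**Lemma 4.2 (Properties of models).** Let $\nu,\nu'$ have scores $g,g'$ and models $\omega,\omega'$, and let $A\in\mathcal A$. Then:

- **(a)** $\|g\|_\infty\le L$ and $\|g\|_*\le L$;
- **(b)** $|\omega(A)-\nu(A)|\le2\lambda$;
- **(c)** $u\sum_{x\in A}\cosh g(x)\le L\big(|\nu|(A)+2\lambda\big)$;
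- **(d)** $\langle\omega-\omega',g-g'\rangle\le\langle\nu-\nu',g-g'\rangle$.

*Proof.* (a) Let $G=\|g\|_\infty$. From $\Psi(g)\ge\Psi(0)=0$ we get
$$u(\cosh G-1)+\|g\|_*\le G.$$
If $G\ge2$, then $\cosh G-1\ge e^G/4$ and $G\le e^{G/2}$, so $G\le2\ln(4/u)=L$. If $G<2$, then $G\le L$ trivially. In both cases $\|g\|_*\le G\le L$.

For the other parts, take $\phi\in\mathcal G$ and let $t\downarrow0$ in $\Psi(g+t\phi)\le\Psi(g)$. Convexity of the norm gives
$$\langle\nu-\omega,\phi\rangle\le\|g+\phi\|_*-\|g\|_* . \tag{3}$$

(b) Apply (3) with $\phi=\pm\mathbf 1_A$, whose norm is at most $\lambda+\lambda^2\le2\lambda$.

(c) Let $g=\sum_Bc_B\mathbf 1_B$ be an optimal representation. Then $g\mathbf 1_{X\setminus A}=\sum_Bc_B\mathbf 1_{B\setminus A}$, and each $B\setminus A$ is a cell of length at most $\mathrm{len}(B)+1$. Hence
$$\|g\mathbf 1_{X\setminus A}\|_*-\|g\|_*\le\lambda^2\sum_B|c_B|\le\lambda\|g\|_*\le\lambda L .$$
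Applying (3) with $\phi=-g\mathbf 1_A$ yields
$$\langle\omega,g\mathbf 1_A\rangle\le\langle\nu,g\mathbf 1_A\rangle+\lambda L\le L\big(|\nu|(A)+\lambda\big).$$
The claim follows from $\cosh t\le1+t\sinh t$ and $u|A|\le\lambda$.

(d) Apply (3) to $\nu$ with $\phi=g'-g$, and to $\nu'$ with $\phi=g-g'$. Add the two inequalities. The norms cancel. ∎

### 4.2 Locating Mistakes

Call the parties Alice and Bob. Let $\nu$ be Alice's contribution to $\hat v$, and let $\nu'$ be the negative of Bob's. Then $\nu-\nu'=\hat v$, and $|\nu|,|\nu'|\le\hat\mu$ pointwise.

> **Routine $\mathtt{Locate}$ (two parties).**
>
> 1. Alice computes the score $g$ of $\nu$ and the vector $a(x,s)=\sqrt{u/2}\;e^{sg(x)/2}$, indexed by $X\times\{\pm1\}$. Bob computes $a'$ from $\nu'$ in the same way.
> 2. Each rounds their vector to a common grid, with Euclidean error at most $\lambda/(4L)$.
> 3. They apply Lemma 2.2 with $p=2$ to the difference of the rounded vectors. If it returns $(x,s)$, they output $x$.

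By Lemma 4.2(a), each rounded entry has $O(L)$ bits. So the routine communicates $\mathrm{poly}(L)$ bits.

**Lemma 4.3 (Uniform convergence).** For a suitable $m=O((nT+d)/\lambda^6)$, with probability at least $0.99$, condition (R1) holds and
$$|\hat v(B)-v(B)|\le\lambda^3\,\mathrm{len}(B) \tag{4}$$
for every reachable $q$ and each of its cells $B$.

*Proof.* There are at most $2^{(n+2)T}$ reachable weightings. Each has at most $(2|\mathcal C|+2)^\ell$ cells of length $\ell$. For each such cell, consider the events $\{x\in W\cap B\}$ and $\{x\in W\cap B,\,h(x)\ne y\}$.

Apply Hoeffding's inequality and a union bound, allowing failure probability $2^{-\ell}/200$ for length $\ell$. All these events then have deviation
$$O\Big(\sqrt{(nT+\ell d)/m}\Big)\le\lambda^3\ell/2.$$
This gives (4) simultaneously for every value of $c\in[0,1/2]$. The same argument gives (R1), with failure probability $1/200$. ∎

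**Lemma 4.4 (Locating mistakes from a polynomial sample).** If (R1) and (4) hold, then the two-party routine satisfies (R2).

*Proof.* Assume (1), and write $M=M_f$ and $z=a-a'$. Recall that $\lambda\le\theta\Gamma/10$. The definition of $a$ gives
$$\sum_ss\,a(x,s)^2=\omega(x),\qquad\sum_sa(x,s)^2=u\cosh g(x), \tag{5}$$
and likewise for $a'$.

*The total mass of $z$ is small.* For real $t,t'$, the Cauchy–Schwarz inequality gives
$$\big(e^{t/2}-e^{t'/2}\big)^2=\Big(\tfrac12\int_{t'}^te^{r/2}\,dr\Big)^2\le\tfrac14\big(e^t-e^{t'}\big)(t-t').$$
Sum this over $(x,s)$ and apply Lemma 4.2(d):
$$\|z\|_2^2\le\tfrac14\langle\omega-\omega',g-g'\rangle\le\tfrac14\langle\hat v,g-g'\rangle .$$
By (4), $|\langle\hat v-v,\phi\rangle|\le\lambda\|\phi\|_*$ for every $\phi\in\mathcal G$. We can therefore pass to the population residual, where the cancellation takes place. Using Lemma 4.2(a),
$$\|z\|_2^2\le\tfrac14\big(\|v\|_1\|g-g'\|_\infty+\lambda\|g-g'\|_*\big)\le\tfrac L2(2\Gamma+\lambda)\le2L\Gamma . \tag{6}$$

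*The mass of $z$ on $M$ is large.* By Lemma 4.2(b) and (4),
$$(\omega-\omega')(M)\ge\hat v(M)-4\lambda\ge v(M)-5\lambda\ge\theta\Gamma/2 .$$
Let a subscript $M$ denote restriction to $M\times\{\pm1\}$. By (5), Lemma 4.2(c) and (R1), both $\|a_M\|_2^2$ and $\|a'_M\|_2^2$ are at most $L(\Gamma+3\lambda)\le2L\Gamma$. Using (5) again,
$$(\omega-\omega')(M)=\sum_{x\in M,\,s}s\,z(x,s)\,(a+a')(x,s)\le\|z_M\|_2\cdot2\sqrt{2L\Gamma}.$$
Therefore
$$\|z_M\|_2^2\ge\frac{\theta^2\Gamma}{32L}. \tag{7}$$

*Rounding and sampling.* By (6) and (7),
$$\frac{\|z_M\|_2^2}{\|z\|_2^2}\ge\frac{\theta^2}{64L^2}.$$
Since $\theta\Gamma\ge10\lambda$, $\Gamma\le5$ and $L\ge2$, inequality (7) also gives $\|z_M\|_2\ge\lambda/L$. Rounding changes $z$ by at most $\lambda/(2L)\le\|z_M\|_2/2$, so it lowers the ratio by a factor of at most $9$. By Lemma 2.2, the output lies in $M$ with probability at least $\theta^2/(64\cdot9\cdot4\,L^2)=\rho$. ∎

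### 4.3 Putting Everything Together

*Proof of Theorem 1.2, part 2.* Run $\mathtt{Learn}$ with the two-party routine. By Lemmas 4.3 and 4.4, a sample of size
$$O\big((nT+d)/\lambda^6\big)=\mathrm{poly}(d,n,1/\alpha,1/\beta,1/\epsilon)$$
is representative with probability at least $0.99$. Conditions (R1) and (4) concern only the pooled sample, so they hold for all allocations at once. Lemma 3.6 gives the error bound. The communication is counted as in part 1, with $\mathrm{poly}(L)$ bits for each call to $\mathtt{Locate}$. ∎

## 5 Lower Bound on Communication

As in the agnostic lower bound of [KLMY19], we reduce from set disjointness. Here the instances must also satisfy the Massart condition with nearly uniform noise.

**Fact 5.1 (Unique disjointness [KS92, Raz92]).** Alice holds $I\subseteq[N]$ and Bob holds $J\subseteq[N]$, with $|I\cap J|\le1$. Deciding with probability $2/3$ whether $I\cap J$ is empty requires $\Omega(N)$ bits, even with public coins.

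*Proof of Theorem 1.4.* Let $N=\lfloor\Delta/(7\epsilon)\rfloor$. The domain is $\{0,1,\dots,N\}$, padded to a power of two. The class consists of all functions that equal $+1$ on at most one point.

Put $r=\eta/(1-\eta)\in[\eta,1/2]$ and $Z=2N\eta/\Delta\ge2N$. Given $I$ and $J$, let $D$ be proportional to the following weights.

| Point | Label $+1$ | Label $-1$ |
|---|---|---|
| $x=0$ | $rZ$ | $Z$ |
| $x\in[N]$ | $r\,\mathbf 1[x\in I]$ | $\mathbf 1[x\notin J]$ |

The total weight lies between $Z$ and $3Z$.

Let $f$ equal $+1$ exactly on $I\cap J$. Then $\eta_f(x)=\eta$ on $\{0\}\cup(I\setminus J)$, and $\eta_f(x)=0$ on the rest of the support. So $D$ has Massart noise with bound $\eta$, and
$$\eta-\mathrm{OPT}\le\eta\cdot\frac{3N/2}{Z}\le\Delta .$$

Disagreeing with $f$ at a point of $I$ adds at least
$$\frac{\min\{r,1-r\}}{3Z}\ge\frac\eta{3Z}=\frac\Delta{6N}>\epsilon$$
to the error, and no disagreement with $f$ lowers the error. Hence a hypothesis with error at most $\mathrm{OPT}+\epsilon$ agrees with $f$ on $I$. It is positive somewhere on $I$ if and only if $I\cap J\ne\emptyset$.

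It remains to simulate the learner. The parties exchange $|I|$ and $|J|$, which determine $\Pr_D[y=+1]$. They draw the $m$ labels with public coins. Alice generates the points with positive labels and Bob those with negative labels, and each knows the required conditional distribution. This is an i.i.d. sample from $D$, allocated by label.

They run the protocol, and Alice evaluates its output on $I$ and announces the answer. This solves unique disjointness with $O(\log N)$ additional bits. By Fact 5.1, the protocol communicates $\Omega(N)=\Omega(\Delta/\epsilon)$ bits. ∎

## References

[AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[BE02] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

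[BHR21] A. Blum, S. Heinecke, L. Reyzin. Communication-aware collaborative learning. *AAAI*, 2021.

[CBC16] S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. *AISTATS*, 2016.

[DIK+21] I. Diakonikolas, R. Impagliazzo, D. Kane, R. Lei, J. Sorrell, C. Tzamos. Boosting in the presence of Massart noise. *COLT*, 2021.

[DPS07] M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

[DPSV12] H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.

[FMM22] Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. *ICML*, 2022.

[HLL00] D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.

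[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.

[KLMY19] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.

[KS92] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[KW97] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[MW10] M. Monemizadeh, D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. *SODA*, 2010.

[Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

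[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
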